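\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of the Offline Regret Bound for Online D2D Trajectory Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the offline regret of online gradient descent under a speed limit. Bedi, Rajawat, and Coupechoux bounded it by $\mathcal{O}(\sqrt{TS_T})$, where $T$ is the horizon and $S_T$ is the squared path length of the best trajectory in hindsight. We give a short proof that uses one standard inequality for smooth convex functions, the optimality of each offline waypoint taken alone, and the triangle inequality.

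Under the same assumptions, the proof yields a sharper bound, linear in the ordinary path length. It also accounts for the first step, which costs at most a constant. That cost matters only if the offline trajectory is shorter than one full-speed step, and an example shows that it cannot then be omitted.
\end{abstract}

\section{Introduction}
A pedestrian who exchanges data over a device-to-device (D2D) link obtains a better rate by staying near the other user, and may accept a detour for that purpose. If the other user's route is private, the detour has to be chosen one step at a time and at walking speed. It is then natural to ask how much is lost relative to a pedestrian who knows the whole route beforehand.

Bedi, Rajawat, and Coupechoux \cite{bedi} studied this loss, the offline regret, for online gradient descent (OGD). Their main theorem bounds it by $\mathcal{O}(\sqrt{TS_T})$ for smooth and strongly convex costs. The proof estimates the cumulative squared distance between the online and offline trajectories. It sums quadratic bounds over time, compares the offline trajectory with a time-shifted online one, and applies the Peter--Paul inequality with a free parameter. The resulting inequality is solved for the cumulative distance, the parameter is tuned, and the distance is converted back to regret.

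This paper shows that the cumulative distance need not be estimated. We count only the \emph{progress} of the user, that is, how much closer a step takes the user to a given point. The excess cost in a slot is at most a constant times the progress toward the minimizer of that slot. The offline trajectory sits at this minimizer unless it arrives or leaves at full speed, and a full-speed step is long enough to pay for the discrepancy. Finally, the total progress toward the offline trajectory cannot exceed the distance that this trajectory travels.

The contributions are thus (a) a self-contained proof of the theorem of \cite{bedi} consisting of these three observations, and (b) some refinements that follow from them, including the correct treatment of the first slot.

\subsection{Related work and contributions}
Besides \cite{bedi}, the closest work is its sequel \cite{nutalapati}, which allows noisy gradients and general coupling constraints. Its proof follows the plan of \cite{bedi}, including the Peter--Paul step. For the update studied here, its bound contains an additional gradient variation term, which disappears if the next cost function is known one slot ahead. We know of no other proof of the theorem. The notion of offline regret is taken in \cite{bedi} from \cite{chen}. Limits on consecutive moves were studied earlier as ramp constraints \cite{badiei}.

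Telescoping against a moving comparator goes back to Zinkevich \cite{zinkevich}. Regret linear in the path length of the \emph{per-slot minimizers} was proved by Mokhtari et al.\ \cite{mokhtari} for smooth strongly convex costs, and by Yang et al.\ \cite{yang} for smooth convex costs whose gradients vanish at the minimizers. The squared path length is due to Zhang et al.\ \cite{zhang}. These bounds involve a different path from the one in \cite{bedi}, and none of them is invoked below.

We do borrow from their methods. The inequality in Step~1 of our proof is classical \cite[Theorem~2.1.5]{nesterov} and is used much as smoothness is used in \cite{yang}. Summing unsquared distances, as in Step~3, follows \cite{mokhtari}. Optimality conditions of an offline comparator have been exploited by Baby and Wang \cite{baby} under a total variation budget. What is added here is Step~2, which exchanges the minimizers for the speed-limited optimum at a cost charged to the full-speed steps of the latter.

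\textbf{Notations:} Bold letters denote vectors, and $\norm{\cdot}$ is the Euclidean norm. The quantities $T'$, $\hat{\x}^o(t)$, $\hat{\x}^r(t)$, and $S^\star_{T'}$ of \cite{bedi} are written $T$, $\x_t$, $\y_t$, and $S_T$.

\section{Generic problem formulation}
A user starts at $\s\in\mathbb{R}^n$, moves at most $v>0$ per slot, and pays $f_t(\x)$ for being at $\x$ in slot $t$. Pedestrians correspond to $n=2$. For a horizon $T\ge2$, the offline benchmark $\y_1,\dots,\y_T$ solves
\begin{equation}\label{offline}
\begin{aligned}
\min\quad&\sum_{t=1}^{T}f_t(\y_t)\\
\text{s.t.}\quad&\y_1=\s,\quad \norm{\y_{t+1}-\y_t}\le v\quad(1\le t<T).
\end{aligned}
\end{equation}
Set $\y_{T+1}:=\y_T$ and $d_t:=\norm{\y_{t+1}-\y_t}$ for $1\le t\le T$, so that $d_T=0$. The path length and the squared path length of the benchmark are
\begin{equation}
P_T:=\sum_{t=1}^{T}d_t,\qquad S_T:=\sum_{t=1}^{T}d_t^2 .
\end{equation}
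By the Cauchy--Schwarz inequality, $P_T\le\sqrt{TS_T}$.

\section{Online algorithm}
We first state the guarantee for general costs and then specialize it to the D2D cost of \cite{bedi}.

\subsection{General problem and its guarantees}
The online user follows the OGD update
\begin{equation}\label{ogd}
\x_1=\s,\qquad \x_{t+1}=\x_t-\frac1\gamma\nabla f_t(\x_t).
\end{equation}
The assumptions, required for every $t$, are those of \cite{bedi}.
\begin{itemize}
\item[(\textbf{A1})] \textbf{Strong convexity:} $f_t-\frac\mu2\norm{\cdot}^2$ is convex, where $\mu>0$.
\item[(\textbf{A2})] \textbf{Smoothness:} $\nabla f_t$ is $L$-Lipschitz, and $\norm{\nabla f_t(\x_t)}\le G$.
\item[(\textbf{A3})] \textbf{Feasible steps:} $\norm{\x_{t+1}-\x_t}\le v$.
\end{itemize}
The gradient bound is imposed only at the iterates, since a strongly convex function cannot satisfy it on all of $\mathbb{R}^n$. Let $\z_t$ be the minimizer of $f_t$. As $\nabla f_t(\z_t)=\mathbf{0}$, the first two assumptions give the familiar bounds
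\begin{gather}
\tfrac\mu2\norm{\x-\z_t}^2\le f_t(\x)-f_t(\z_t)\le\tfrac L2\norm{\x-\z_t}^2,\label{quad}\\
\mu\norm{\x-\z_t}\le\norm{\nabla f_t(\x)}.\label{grad}
\end{gather}

The offline regret and the dynamic regret are
\begin{align}
\Reg_T&:=\sum_{t=1}^T\,[f_t(\x_t)-f_t(\y_t)],\\
\Reg^D_T&:=\sum_{t=1}^T\,[f_t(\x_t)-f_t(\z_t)].
\end{align}
Since $f_t(\z_t)\le f_t(\y_t)$, we have $\Reg_T\le\Reg_T^D$ (the comparison is stated the other way round in \cite{bedi}). Lastly, let
\begin{equation}\label{d0}
d_0:=\max\{0,\ \norm{\x_2-\x_1}-d_1\}\le v
\end{equation}
be the amount by which the first online step is longer than the first offline step. The main result is proved in Appendix~\ref{app:main}.

\begin{thm}\label{main}
Suppose that \textbf{(A1)--(A3)} hold and $\gamma\ge L$, and put $K:=\gamma G/\mu$. Then the iterates \eqref{ogd} satisfy
\begin{equation}\label{bound}
\Reg_T\le\Reg_T^D\le K\,(5P_T+2d_0).
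\end{equation}
In particular, whenever $TS_T\ge d_0^2$,
\begin{equation}\label{sqrtbound}
\Reg_T\le 7K\sqrt{TS_T}.
\end{equation}
\end{thm}

Inequality \eqref{sqrtbound} is the bound $\sqrt{T\,\mathcal{O}(S_T)}$ of \cite[Theorem~1]{bedi}, with the dependence on $G$, $\mu$, and $\gamma$ that the argument there produces.\footnote{At the parameter chosen in the appendix of \cite{bedi}, the coefficient of $S_T$ in the squared distance bound equals $(1-\sqrt{1-\mu/\gamma})^{-2}$, although it is printed without the square. The resulting factor in front of $\sqrt{TS_T}$ lies between $K$ and $2K$.} The condition $TS_T\ge d_0^2$ holds as soon as the benchmark covers, over the whole horizon, the distance $v$ of a single slot. In the remaining degenerate case, \eqref{bound} bounds the regret by the constant $7Kv$, and Sec.~\ref{example} shows that no multiple of $\sqrt{TS_T}$ is a valid bound.

It is remarked in \cite{bedi} that the theorem persists when the user is confined to a convex region. Appendix~\ref{app:proj} gives the small change that this requires.

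\begin{prop}\label{proj}
Let $\mathcal{S}$ be a closed convex set containing $\s$. Add the constraints $\y_t\in\mathcal{S}$ to \eqref{offline}, project each update \eqref{ogd} onto $\mathcal{S}$, and let $\z_t$ minimize $f_t$ over $\mathcal{S}$. Then Theorem~\ref{main} holds with $K=2\gamma G/\mu$.
\end{prop}

The speed limit in \eqref{offline} and (\textbf{A3}) may also be expressed in another norm $N$, scaled so that $\norm{\cdot}\le N\le c\norm{\cdot}$. For the Manhattan norm in the plane, $c=\sqrt2$. Online steps then have Euclidean length at most $v$, and full-speed offline steps at least $v/c$. Hence \eqref{dichotomy} and \eqref{bound} hold with their right sides multiplied by $c$.

Without a region constraint, the same observations also improve $\sqrt{TS_T}$ to $S_T$, as shown in Appendix~\ref{app:square}. This by-product is not needed for Theorem~\ref{main}, and its constant has not been optimized.

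\begin{prop}\label{square}
Under the hypotheses of Theorem~\ref{main},
\[
\Reg_T\le\Reg^D_T\le72L(\gamma/\mu)^4\,(S_T+d_0^2).
\]
\end{prop}

Linear dependence on $S_T$ is the order of the lower bound in \cite[Remark~3]{nutalapati}. The gap noted there therefore closes in the present setting of exact gradients, a constant speed limit, and no region constraint.

\subsection{D2D trajectory problem}
In the D2D application, the user follows a leading point $\bell_t$, a convex combination of the other user's position and the destination. The Huber-type cost of \cite{bedi} has gradient
\begin{equation}\label{huber}
\nabla f_t(\x)=\mu(\x-\bell_t)+(1-\mu)\Pi_v(\x-\bell_t),
\end{equation}
where $0<\mu\le1$ and $\Pi_v$ projects onto the ball of radius $v$ about the origin. Here $L=1$ and $\z_t=\bell_t$, so Theorem~\ref{main} applies for every $\gamma\ge1$ that ensures (\textbf{A3}).

The simulations in \cite{bedi} use $\mu=10^{-3}$, which makes $K$ large. However, Appendix~\ref{app:main} uses strong convexity only to have a unique minimizer and to bound $\norm{\x_t-\z_t}$ by $G/\mu$. Suppose that $\s$ and all $\bell_t$ lie in a convex set of diameter $R$. By \eqref{huber}, $\x_{t+1}$ lies on the segment from $\x_t$ to $\bell_t$. The iterates thus stay in this set, and $K$ may be replaced by $\gamma R$.

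This remains true for $\mu=0$ and $\gamma=1$, where the user walks toward $\bell_t$ as fast as allowed and (\textbf{A3}) is automatic. That rule has regret at most $R(5P_T+2d_0)$ against any solution of \eqref{offline}.

\section{A worked example}\label{example}
The term $d_0$ cannot be deleted from \eqref{bound}. Take $\mu=\gamma=1$ in \eqref{huber}, so that $f_t(\x)=\frac12\norm{\x-\bell_t}^2$ and $\x_{t+1}=\bell_t$. Let $\norm{\bell_1-\s}=v$, and let $\bell_t=\s$ for all $t\ge2$. Assumptions (\textbf{A1})--(\textbf{A3}) hold with $L=1$ and $G=v$. The benchmark stays at $\s$, while the online user visits $\bell_1$ and returns. For every $T\ge2$,
\[
P_T=S_T=0,\qquad d_0=v,\qquad \Reg_T=v^2/2,
\]
and the right side of \eqref{bound} is $2v^2$.

The proof in \cite{bedi} misses this term because it deduces $\sum_t f_t(\y_t)\le\sum_t f_t(\x_{t+1})$ from optimality. The shifted trajectory $\x_2,\x_3,\dots$ need not start at $\s$, and in the example the two sides are $v^2/2$ and $0$.

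That deduction is justified if the benchmark remains optimal when the constraint $\y_1=\s$ is dropped. In that case either $d_1=v$, or $\s$ minimizes $f_1$ and $\x_2=\x_1$. Both alternatives give $d_0=0$, and \eqref{bound} yields $\Reg_T\le5K\sqrt{TS_T}$ with no further condition.

\section{Conclusion and open problems}
The offline regret bound for speed-limited OGD follows from counting progress toward the benchmark. The argument has no parameter to tune, and it uses the optimality of the benchmark only one waypoint at a time.

It relies on the fact that an active speed limit forces a long step. For the general coupling constraints of \cite{nutalapati}, a constraint can be active while the benchmark hardly moves, so a different charging rule would be needed. Noisy gradients and regions with obstacles are also not treated here.

\appendices
\section{Proof of Theorem~\ref{main}}\label{app:main}
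Define the progress toward a point $\w$ in slot $t$ by
\[
\Delta_t(\w):=\norm{\x_t-\w}-\norm{\x_{t+1}-\w}.
\]

\emph{Step 1: progress toward $\z_t$ bounds the excess cost.}
Write $\g=\nabla f_t(\x_t)$, $a=\norm{\x_t-\z_t}$, and $b=\norm{\x_{t+1}-\z_t}$. At the point $\p=\z_t+\g/\gamma$, convexity and \eqref{quad} with $L\le\gamma$ give
\[
f_t(\x_t)+\g^\top(\p-\x_t)\le f_t(\p)\le f_t(\z_t)+\frac{\norm{\g}^2}{2\gamma}.
\]
Since $\x_{t+1}=\x_t-\g/\gamma$, this says that
\begin{align}
f_t(\x_t)-f_t(\z_t)&\le\g^\top(\x_t-\z_t)-\frac{\norm{\g}^2}{2\gamma}\nonumber\\
&=\frac\gamma2(a^2-b^2).\label{onestep}
\end{align}
The left side is nonnegative, so $b\le a$. Also $a\le G/\mu$ by \eqref{grad}. Hence
\begin{equation}\label{step1}
f_t(\x_t)-f_t(\z_t)\le\gamma a(a-b)\le K\Delta_t(\z_t).
\end{equation}

\emph{Step 2: $\z_t$ can be exchanged for $\y_t$.}
In every slot $1\le t\le T$,
\begin{equation}\label{dichotomy}
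\y_t=\z_t\quad\text{or}\quad\norm{\x_{t+1}-\x_t}\le d_{t-1}+d_t.
\end{equation}
Indeed, the inequality holds by \eqref{d0} if $t=1$, and by (\textbf{A3}) if $d_{t-1}$ or $d_t$ equals $v$. Otherwise, $\y_t$ alone can be moved slightly in any direction without violating the constraints in \eqref{offline}. It is then a local minimizer of the convex function $f_t$, so it equals $\z_t$. As $|\Delta_t(\w)|\le\norm{\x_{t+1}-\x_t}$ for every $\w$, either alternative gives
\begin{equation}\label{step2}
\Delta_t(\z_t)\le\Delta_t(\y_t)+2(d_{t-1}+d_t).
\end{equation}

\emph{Step 3: progress toward $\y_t$ telescopes.}
By the triangle inequality,
\[
\Delta_t(\y_t)\le\norm{\x_t-\y_t}-\norm{\x_{t+1}-\y_{t+1}}+d_t.
\]
Since $\x_1=\y_1$, it follows that $\sum_{t=1}^T\Delta_t(\y_t)\le P_T$. Summing \eqref{step1} and \eqref{step2} over $t$ now gives
\[
\Reg_T^D\le K\big(P_T+2(d_0+2P_T)\big),
\]
which is \eqref{bound}. Then \eqref{sqrtbound} follows from $P_T\le\sqrt{TS_T}$.\hfill$\square$

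\section{Proof of Proposition~\ref{proj}}\label{app:proj}
Steps 2 and 3 are unchanged, with $\y_t$ moved within $\mathcal{S}$. It remains to prove \eqref{step1}. Keep the notation $a$ and $b$, and put $h(\x):=f_t(\x)-\nabla f_t(\z_t)^\top\x$. This function is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is minimized over $\mathbb{R}^n$ at $\z_t$. Applying \eqref{quad} and \eqref{onestep} to an unprojected gradient step on $h$ gives
\[
\mu a^2\le\gamma\Big(a^2-\big\|\x_t-\tfrac1\gamma\nabla h(\x_t)-\z_t\big\|^2\Big).
\]
The last norm is the distance between $\x_t-\nabla f_t(\x_t)/\gamma$ and $\z_t-\nabla f_t(\z_t)/\gamma$. These points project to $\x_{t+1}$ and $\z_t$, and projection is nonexpansive, so that distance is at least $b$. Therefore
\[
\mu a^2\le\gamma(a^2-b^2)\le2\gamma a(a-b).
\]
Thus $a\le(2\gamma/\mu)(a-b)$; this also holds if $a=0$, which forces $b=0$. By convexity,
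\[
f_t(\x_t)-f_t(\z_t)\le Ga\le\frac{2\gamma G}{\mu}\Delta_t(\z_t),
\]
as required.\hfill$\square$

\section{Proof of Proposition~\ref{square}}\label{app:square}
Put $a_t:=\norm{\x_t-\z_t}$, $\kappa:=\gamma/\mu\ge1$, and $\rho:=1-1/(2\kappa)$. By \eqref{grad} and (\textbf{A3}),
\begin{equation}\label{near}
a_t\le\kappa\norm{\x_{t+1}-\x_t}\le\kappa v.
\end{equation}
By \eqref{quad} and \eqref{onestep}, $\norm{\x_{t+1}-\z_t}\le\sqrt{1-1/\kappa}\,a_t\le\rho a_t$. With $a_0=d_{-1}=0$, we claim that for $1\le t\le T$,
\begin{equation}\label{recursion}
a_t\le\rho a_{t-1}+2\kappa(d_{t-2}+d_{t-1}+d_t).
\end{equation}

If $\y_t\ne\z_t$, this follows from \eqref{dichotomy} and \eqref{near}. Suppose then that $\y_t=\z_t$. For $t=1$ we have $a_1=0$, and for $t=2$ we have $a_2=\norm{\x_2-\y_2}\le d_0+2d_1$. For $t\ge3$, \eqref{near} suffices if $d_{t-2}$ or $d_{t-1}$ equals $v$. Otherwise $\y_{t-1}=\z_{t-1}$, as in Step~2, and
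\[
a_t\le\norm{\x_t-\z_{t-1}}+d_{t-1}\le\rho a_{t-1}+d_{t-1}.
\]
This proves \eqref{recursion}.

Let $A:=(\sum_{t=1}^Ta_t^2)^{1/2}$. The triangle inequality in $\mathbb{R}^T$ turns \eqref{recursion} into $A\le\rho A+6\kappa\sqrt{S_T+d_0^2}$, so $A\le12\kappa^2\sqrt{S_T+d_0^2}$. Finally, $\Reg_T^D\le LA^2/2$ by \eqref{quad}.\hfill$\square$

\end{document}
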